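# THE UNAVOIDABLE LOSS OF EMPIRICAL BAYES SELECTION AMONG ORDERED GAUSSIAN PRIORS

Claude

*Autonomous unpublished manuscript*

In the white noise model, the prior is often picked from an ordered family by maximizing the marginal likelihood. We ask how close the resulting posterior mean can come to Pinsker's bound on Sobolev ellipsoids of smoothness $\beta>1/2$ and unknown radius. The family may be any finite set of centred Gaussian product priors with coordinatewise ordered variances. The best possible ratio of the asymptotic maximal risk to Pinsker's bound is of exact order $\sqrt\beta$, and one family attains this order for all $\beta$ at once. For unions of a fixed number $k$ of ordered families, which may depend on $\beta$, the best ratio always exceeds one. As $\beta\to\infty$ it equals $\beta^{1/B_k+o(1)}$, where $B_k=\lfloor (k+1)^2/4\rfloor+1$.

*AMS subject classification.* Primary 62C12; secondary 62G20, 62C20.
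*Key words and phrases.* Empirical Bayes, lower bound, ordered smoothers, Pinsker's constant.

## 1 Introduction

Let the data be $X_i=\theta_i+n^{-1/2}\xi_i$, $i\in\mathbb N$, with independent standard normal $\xi_i$ and an unknown signal in the ellipsoid
$$\Theta_\beta(Q)=\Big\{\theta:\ \sum_i i^{2\beta}\theta_i^2\le Q\Big\}.$$
Throughout, $\beta>1/2$ and $p=2\beta+1$. By Pinsker (1980), the minimax quadratic risk on $\Theta_\beta(Q)$ is asymptotically equal to
$$P_\beta\,Q^{1/p}n^{-2\beta/p},\qquad P_\beta=p^{1/p}\Big(\frac{\beta}{\beta+1}\Big)^{2\beta/p}\in\Big(\frac12,\frac32\Big).\tag{1}$$

Belitser and Enikeeva (2005) give the coordinates independent $\mathcal N(0,i^{-(2b+1)})$ priors and select the smoothness $b$ from a finite grid by marginal likelihood. Their Theorem 4 bounds the risk of the plug-in posterior mean at the rate in (1), under a condition on the signal. They recommend choosing priors whose Bayes estimators are minimax, if only in rate. We study how much a better choice of priors could gain in the constant.

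Rates are by now well understood. Knapik, Szabó, van der Vaart and van Zanten (2016) proved adaptation of the empirical Bayes posterior over whole Sobolev ellipsoids, up to a logarithm. Rousseau and Szabó (2017) obtained nearly matching upper and lower contraction rates in a general setting. Failures of particular families are also known. Tuning only a scale loses the rate for very smooth signals; see Wahba (1985) and Szabó, van der Vaart and van Zanten (2013). Signals with gaps can make the likelihood oversmooth (Szabó, van der Vaart and van Zanten (2015)), and our test signals are in that spirit. We know of no earlier lower bound that applies to every ordered family of priors.

Two positive results might suggest that there is no such bound. Unbiased risk estimation over an ordered family of linear estimators is asymptotically as good as the best member, so it attains (1) when applied to Pinsker's filters; see Kneip (1994). Marginal likelihood also attains (1) if the prior variance is free on each of a growing number of suitable blocks, since it then yields the blockwise Stein rule; see Tsybakov (2009, Chapter 3).

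We show that ordering and marginal likelihood together force a loss when $Q$ is unknown. For the best ordered family of centred Gaussian product priors, the risk exceeds (1) by a factor of order $\sqrt\beta$. For the family of Belitser and Enikeeva the factor is at least of order $\beta$, and adding a weak Brownian-type component to their prior brings it down to the optimal order. With a union of $k=1,2,3,\dots$ ordered families, designed for the given $\beta$, the best factor grows as $\beta\to\infty$ with exponent
$$\tfrac12,\ \tfrac13,\ \tfrac15,\ \tfrac17,\ \tfrac1{10},\ \tfrac1{13},\ \dots$$

Section 2 defines the procedures and reduces their study to a deterministic problem. Section 3 contains the theorems and their proofs, and Section 4 the supporting lemmas. Section 5 discusses the scope of the results. A maximal inequality is proved in the Appendix.

## 2 Empirical Bayes with ordered priors

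Under the prior $\bigotimes_i\mathcal N(0,\tau_i^2)$ with $\sum_i\tau_i^2<\infty$, the posterior mean is $(h_iX_i)$, where $h_i=n\tau_i^2/(1+n\tau_i^2)$. We identify the prior with its *filter* $h$, a summable sequence in $[0,1)$. The marginal law of $X$ has density $e^{-Z(h)/2}$ with respect to pure noise, where
$$Z(h)=\sum_i\big[-\log(1-h_i)-nh_iX_i^2\big].$$

A *chain* is a set of filters that is totally ordered coordinatewise. A *$k$-family* is a sequence $\mathcal H=(\mathcal H_n)$ of finite nonempty sets of filters, each a union of at most $k$ chains. The cardinality of $\mathcal H_n$ is unrestricted. Tuning the exponent in $\tau_i^2=i^{-(2b+1)}$, a scale factor, or a truncation point over a grid gives a 1-family. Tuning a scale together with one of $k$ exponents gives a $k$-family.

Let $\hat h$ minimize $Z$ over $\mathcal H_n$; it is almost surely unique. Put $\hat\theta_i=\hat h_iX_i$ and define
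$$e_\beta(\mathcal H)=\sup_{Q>0}\ \limsup_{n\to\infty}\ \frac{\sup_{\theta\in\Theta_\beta(Q)}\mathrm E_\theta\|\hat\theta-\theta\|^2}{P_\beta Q^{1/p}n^{-2\beta/p}},\qquad \rho_k(\beta)=\inf_{\mathcal H}e_\beta(\mathcal H).\tag{2}$$
The infimum is over all $k$-families, so the family may depend on $\beta$. By (1), $\rho_k(\beta)\ge1$.

Let $N=n^{1/p}$. We regard a sequence $h$ as the step function $h(x)=h_{\lceil xN\rceil}$ on $(0,\infty)$, and write $f$ for the step function of $(n\theta_i^2)$. With $\psi(t)=-\log(1-t)-t$, define the *variance* and the *cost* of a filter by
$$V(h)=\int h^2,\qquad C(h)=\int\psi(h).$$
Both increase with $h$. Set
$$R(h)=\int(1-h)^2f+V(h),\qquad M(h)=\int(1-h)f+C(h),\qquad \Delta(h)=M(h)-\min_{\mathcal H_n}M.$$
Thus $R(h)$ is $n^{2\beta/p}$ times the risk of the fixed filter $h$, and $M(h)$ is $\mathrm E_\theta Z(h)/N$ up to a term free of $h$. Since $\psi(t)\ge t^2/2$, we have $R\le2M$.

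The following lemma is proved in Section 4. Here and below, signals and filters may depend on $n$.

**Lemma 1.** *Let $\mathcal H$ be a $k$-family.*

*(i) Suppose that $P_\beta e_\beta(\mathcal H)\le A<\infty$ and $\limsup_n\sum_ii^{2\beta}\theta_i^2\le Q$, where $Q\geq0$. Then there are $h\in\mathcal H_n$ with*
$$R(h)\le AQ^{1/p}+o(1),\qquad \Delta(h)\to0.\tag{3}$$

*(ii) Suppose that $\min M=O(1)$ uniformly on $\Theta_\beta(Q)$, and that $\limsup R(h)\le K$ for all sequences $\theta\in\Theta_\beta(Q)$ and $h\in\mathcal H_n$ with $\Delta(h)\to0$. Then*
$$\limsup_n\, n^{2\beta/p}\sup_{\Theta_\beta(Q)}\mathrm E_\theta\|\hat\theta-\theta\|^2\le K.$$

We call a sequence $h$ satisfying (3) a *witness* for the signal. A *profile* is a bounded measurable function $f\ge0$ on $(0,\infty)$ with bounded support. It defines signals by $n\theta_i^2=N\int_{(i-1)/N}^{i/N}f$. For these signals the formulas for $R$ and $M$ hold exactly with the profile as $f$, and
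$$\sum_ii^{2\beta}\theta_i^2\to Q(f):=\int x^{2\beta}f(x)\,dx.$$
Witnesses for a profile are always taken with $Q=Q(f)$.

Put $N_b=n^{1/(2b+1)}$ and $S_n=\{1/2+j/n:\ 0\le j\le n^2\}$. For every $t>0$ there are $b\in S_n$ with $N_b/N\to t$, and any such sequence tends to $\beta$.

**Example 1.** The filters of Belitser and Enikeeva are $h_i=(1+(i/N_b)^{2b+1})^{-1}$, $b\in S_n$. For this family
$$e_\beta\ge(2\beta+2)^{2\beta/p},$$
and the right side is asymptotic to $2\beta$ as $\beta\to\infty$.

To see this, assume $e_\beta<\infty$ and put $\lambda=\int_0^\infty(1+y^p)^{-1}dy$. If $N_b/N\to t>0$, then $\int h\to\lambda t$ and $C(h)\to2\beta\lambda t$. Take $f=H\mathbf 1_{(0,1)}$ with $0<H<2\beta$. Such filters have $\liminf M(h)\ge H+(2\beta-H)\lambda t$, while taking $t$ small shows that $\min M\le H+o(1)$. A witness has bounded variance, so it must have $N_b/N\to0$ and hence $\int h\to0$. Then (3) gives $H\le P_\beta e_\beta(H/p)^{1/p}$, and we let $H\uparrow2\beta$.

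## 3 Main results

For $n\geq3$, consider the priors with variances
$$\tau_i^2(b)=i^{-(2b+1)}+\frac{(2b+1)N_b^2}{n}\,i^{-2},\qquad b\in S_n,\quad b\le\log n-\tfrac12.\tag{4}$$

**Theorem 1.** *Let $\beta>1/2$.*

*(i) Every 1-family satisfies $e_\beta\ge\sqrt\beta/3$.*

*(ii) The priors (4), which do not depend on $\beta$, form a 1-family with $e_\beta\le90\sqrt\beta$.*

**Remark 1.** The square root arises as follows. To lose at most a factor $A$ on strong signals, a chain must have cost at least of order $\beta/A$ per unit of variance. The likelihood then largely disregards signals whose energy per coordinate is a small multiple of $\beta/A$ times the noise variance. This forces $A\gtrsim\beta/A$.

*Proof of Theorem 1.* (i) Suppose that $A=P_\beta e_\beta<\infty$, and put
$$a=A^{p/(2\beta)},\qquad H=\frac{\beta^2}{3(\beta+1)a},\qquad \pi_u(x)=\big(1-(x/u)^\beta\big)_+ .$$
A witness for $\theta=0$ has variance tending to zero. Hence so does the least element $g$ of $\mathcal H_n$.

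Let $h$ be a witness for $H\mathbf 1_{(0,1)}$. Along a subsequence, $\int_0^1h\to\gamma$ and $V(h)\to v$, with $\gamma^2\le v<\infty$. We show that $\gamma\le1/3$, for which we may assume $v>0$.

Fix $Q>0$ with $AQ^{1/p}<v$. For large $n$ in the subsequence,
$$(1-h_i)^2\,Q\,(i/N)^{-2\beta}\le v\quad\text{for all }i.\tag{5}$$
Otherwise choose a violating index $i$ for infinitely many $n$, and consider the signal whose only nonzero coordinate is $\theta_i=Q^{1/2}i^{-\beta}$. Its witness $h'$ eventually has $V(h')\le R(h')<\min\{v,V(h)\}$. Since $\mathcal H_n$ is a chain, $h'\le h$. But then $R(h')$ is at least the left side of (5), a contradiction.

Inequality (5) says that $h_i\ge\pi_u(i/N)$ with $u=(Q/v)^{1/(2\beta)}$, and $u$ can be taken arbitrarily close to $v/a$. We have $\int\psi(\pi_u)=u\beta^2/(\beta+1)$. Lemma 3(i), with $n\to\infty$ and then $\lambda\uparrow1$, gives
$$\liminf\,[C(h)-C(g)]\ge\frac{\beta^2v}{(\beta+1)a}\ge3H\gamma^2 .$$
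On the other hand, $M(h)\le M(g)+o(1)$ gives $C(h)-C(g)\le H\gamma+o(1)$. Thus $\gamma\le1/3$.

By Jensen's inequality and (3), $\frac49H\le A(H/p)^{1/p}$. Substituting for $H$ and $P_\beta$, we obtain
$$e_\beta^2\ge\frac{4(\beta+1)}{27}\Big(\frac{p(p+1)}6\Big)^{-1/p}.$$
For $\beta\ge9$ the last factor is at least $3/4$, which proves the bound. For $\beta<9$ it follows from $e_\beta\ge1$.

(ii) The function $r\mapsto rn^{2/r}$ decreases for $r\le2\log n$. So both terms of (4) are nonincreasing in $b$, and the family is a chain.

For $t>0$ let $g^t$ be members with $N_b/N\to t$. Put $\phi(y)=y^{-p}+py^{-2}$ and $\chi=\phi/(1+\phi)$. By dominated convergence, $C(g^t)\to ct$ and $V(g^t)\to vt$, where $c=\int\psi(\chi)$ and $v=\int\chi^2$. We have
$$\chi\ge \frac p{p+y^2},\qquad 1+\phi\le(1+y^{-p})(1+py^{-2}),\qquad \phi\le\frac{p+1}{y^{2}}\quad(y\ge1).$$
Integrating these bounds gives
$$1<\frac{\pi\sqrt p}2\le c\le\frac{\pi}{\sin(\pi/p)}+\frac{\pi\sqrt p}2\le3p,\qquad v\le1+\frac\pi4\sqrt{p+1}\le2\sqrt p .$$

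Let $\theta\in\Theta_\beta(Q)$, $u=Q^{1/p}$ and $f_i=n\theta_i^2$. For large $n$ we have $1-g_i^u\le(i/N_b)^{2\beta}$ for all $i$. Therefore $\min M\le(1+c)u+o(1)$, uniformly in $\theta$. Let $\Delta(h)\to0$. Eventually $C(h)<C(g^{2u})$, so $h\le g^{2u}$ and $V(h)\le4u\sqrt p+o(1)$.

The coordinates $i>uN$ contribute at most $Qu^{-2\beta}=u$ to $\int(1-h)^2f$. With $w=1-h$, the others contribute $\int_0^1F(y)\,dy$, where
$$F(y)=\frac1N\sum_{i\le uN,\ w_i>y}w_if_i\le M(h).$$
Fix $y\in(0,1)$ and take $t=u\sqrt{2/(py)}$. By the second term of (4), $1-g_i^t\le y/2$ for all $i\le uN$ when $n$ is large. If $F(y)>0$, then $h_i<g_i^t$ for some $i$, and so $h\le g^t$. Consequently
$$\tfrac12F(y)\le\int(g^t-h)f\le C(g^t)+\Delta(h).$$
Thus $\limsup F(y)\le6u\sqrt{2p/y}$. Since $F$ is uniformly bounded, the reverse Fatou lemma gives $\limsup\int_0^1F\le17u\sqrt p$.

Altogether $\limsup R(h)\le22u\sqrt p$. Lemma 1(ii), with $P_\beta>1/2$ and $p<4\beta$, completes the proof. □

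The next theorem determines what is gained by combining several ordered families.

**Theorem 2.** *For every fixed $k\ge1$,*
$$\lim_{\beta\to\infty}\frac{\log\rho_k(\beta)}{\log\beta}=\frac1{B_k},\qquad B_k=\Big\lfloor\frac{(k+1)^2}4\Big\rfloor+1 .$$

*Proof of the lower bound.* Fix an integer $s\ge3$ and put
$$D=B_ks+2k,\qquad L=(k+1)(ks+2),\qquad J=(k+3)L,\qquad \Lambda=p^{1/D}.$$
Let $\beta$ be so large that $\Lambda>16\exp(4^{J+1})$ and $\Lambda^{J+s}\le e^p$. Suppose that a $k$-family has $P_\beta e_\beta\le\Lambda^{s-2}$. We shall find $k+1$ pairwise incomparable filters in some $\mathcal H_n$, which is impossible. This gives $P_\beta\rho_k(\beta)\ge p^{(s-2)/D}$, and the bound follows on letting $\beta\to\infty$ and then $s\to\infty$.

*Step 1: witnesses for two-level signals.* Pass to a subsequence along which the variances of the least elements of the $k$ chains converge in $[0,\infty]$. Choose $a_0>0$ larger than 16 times each finite limit. Put $a_j=a_0\Lambda^j$, $E_i=\exp(4^ip)$ and $H=\Lambda^{s-1}$. For $0\le i\le j\le J$, let $h^{i,j}$ and $h^{*,j}$ be witnesses for the profiles
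$$E_{i+1}\mathbf 1_{(0,a_i)}+H\mathbf 1_{(0,a_j)}\qquad\text{and}\qquad H\mathbf 1_{(0,a_j)},$$
respectively. These are finitely many profiles, and we now fix a sufficiently large $n$ in the subsequence.

Both profiles have $Q(f)^{1/p}\le2\exp(4^{J+1})a_j$, so either witness $h$ has $R(h)\le Ha_j/4$. In particular $\int_0^{a_j}(1-h)^2\le a_j/4$, and the triangle inequality gives
$$a_j/4\le V(h)\le a_{j+s-1}/4 .\tag{6}$$

Call a filter *$i$-steep* if $\int_0^{a_i}(1-h)\le a_0/E_i$. The witness $h^{i,j}$ is $i$-steep, because by the Cauchy–Schwarz inequality
$$\int_0^{a_i}(1-h^{i,j})\le\big(a_iR(h^{i,j})/E_{i+1}\big)^{1/2}\le a_0\Lambda^{J+s}E_i^{-2}\le a_0/E_i .$$
Let $\Gamma_i$ be the least cost of an $i$-steep member of $\mathcal H_n$, and $\Gamma_*$ the least cost of any member. Then $\Gamma_*\le\Gamma_0\le\dots\le\Gamma_J<\infty$. Compare $M$ at $h^{i,j}$ with $M$ at the cheapest $(i+1)$-steep filter, and $M$ at $h^{*,j}$ with $M$ at the cheapest filter. For $i<J$ this gives
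$$\Gamma_i\le C(h^{i,j})\le\Gamma_{i+1}+2a_{j+s-1},\qquad C(h^{*,j})\le\Gamma_*+2a_{j+s-1}.\tag{7}$$

Since $pa_i=a_{i+D}$, Lemma 3(ii) shows that
$$g\le h^{i,j},\quad V(g)\le a_i/16\quad\Longrightarrow\quad C(h^{i,j})-C(g)\ge a_{i+D}/4 .\tag{8}$$
For large $n$, the least element of each chain has variance either at most $a_0/16$ or greater than $a_{J+s}$. By (6), the first case holds for a chain containing $h^{i,j}$. Therefore
$$C(h^{i,j})\ge\Gamma_*+a_{i+D}/4 .\tag{9}$$

*Step 2: runs of small cost increments.* Call $i\in\{1,\dots,J\}$ *cheap* if $\Gamma_i-\Gamma_{i-1}\le a_{i+D-2}$, and *dear* otherwise. If $i+1,\dots,i+(m-1)s+1$ are cheap, then the $m$ filters
$$h^{j,j},\qquad j=i,\ i+s,\ \dots,\ i+(m-1)s,\tag{10}$$
are pairwise incomparable. Indeed, let $j<j'$ be two of these indices. By (6), the only possible order is $h^{j,j}\le h^{j',j'}$. In that case (6) and (8) make the difference of costs at least $a_{j'+D}/4$. By (7), however, it is at most
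$$\Gamma_{j'+1}-\Gamma_i+2a_{j'+s-1}\le4a_{j'+D-1}<a_{j'+D}/4 .$$
It follows that any $ks+1$ consecutive indices include a dear one.

*Step 3: a locally longest run.* Call every dear index a 1-*start*. For $m\ge2$, call a dear index an $m$-*start* if the next $(m-1)s+1$ indices are cheap. Let
$$I_m=[(k+2-m)L,\ (k+2)L].$$
By Step 2, $I_1$ contains a 1-start and there is no $(k+1)$-start. Take the largest $m\le k$ such that $I_m$ contains an $m$-start, and denote this start by $i$.

Any $ms+1$ consecutive indices in $[i-k(ks+2),\,i]$ include a dear one. Otherwise the last dear index before them would be an $(m+1)$-start. By Step 2 it would be at least $i-L$, and so would lie in $I_{m+1}$. We can therefore choose dear indices
$$i=d_1>d_2>\dots>d_k,\qquad 2\le d_r-d_{r+1}\le ms+2 .$$

*Step 4: the incomparable filters.* Extend the list (10) by
$$g_r=h^{d_r-2,\ i+(m-1+r)s}\quad(1\le r\le k-m),\qquad\text{and finally}\qquad g_*=h^{*,\ i+ks}.$$
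The list now has $k+1$ terms, and by (6) their variances increase strictly. It suffices to show that each added filter costs less than all its predecessors, since it is then incomparable with each of them.

Put $d=d_{\max(k-m,1)}$ and $\tau=2a_{i+(k+1)s-1}$. We have
$$(k-m-1)_+\,m+k+1\le\lfloor(k-1)^2/4\rfloor+k+1=B_k$$
and $i-d\le(k-m-1)_+\,ms+2k-2$. Hence $d+D-2\ge i+(k+1)s$, so that $a_{d+D-2}/4>\tau$.

Every predecessor of $g_r$ has first index at least $d_r$. As $d_r$ is dear, (7) shows that its cost is at least
$$\Gamma_{d_r}>\Gamma_{d_r-1}+\tau\ge C(g_r).$$
Every predecessor of $g_*$ has first index at least $d-2$. By (9) and (7), its cost exceeds $\Gamma_*+\tau\ge C(g_*)$. This is the required contradiction. □

*Proof of the upper bound.* Theorem 1 covers $k=1$. For $k\ge2$ put
$$m=\lfloor k/2\rfloor,\quad B=B_k=(k-m)(m+1)+1,\quad T=B+m-1,\quad \Lambda=p^{1/B},\quad \ell=2\log p,$$
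and now let $a_j=\Lambda^j$ for $j\in\mathbb Z$. Assume that $\Lambda\ge4$. We prove that
$$P_\beta\,\rho_k(\beta)\le(4\log p+5)\,p^{1/B_k}.\tag{11}$$

*The family.* Its members $h^{t,j}$ are indexed by the integer pairs with
$$t\in m\mathbb Z,\qquad -m<j-t\le T,\qquad a_jN\ge1,\qquad t\le n.$$
Let $c=\min(t,j)$. Put $h_i^{t,j}=0$ for $i>a_jN$, and
$$1-h_i^{t,j}=p^{-2}\min\big\{1,(i/(a_cN))^p\big\}\qquad\text{for }i\le a_jN.$$
Then multiply $1-h_1^{t,j}$ by $\exp\{-pN(a_t-a_c)\}$. This last factor equals one if $j\ge t$.

Each of the $m-1$ negative values of $j-t$ gives a chain. The values $0,\dots,T$ split into $k-m+1$ blocks of $m+1$ consecutive integers. Each block also gives a chain, since within it $t<t'$ implies $j\le j'$. So this is a $k$-family.

As $\sum_{i\le y}\log(y/i)=y+O(\log(y+2))$, we have, uniformly for $j$ bounded above,
$$pa_t+(\ell-1)a_j-o(1)\le C(h^{t,j})\le pa_t+\ell a_j+o(1).\tag{12}$$

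Let $\theta\in\Theta_\beta(Q)$ and $f_i=n\theta_i^2$. Define $J$ by $a_{J-1}<Q^{1/p}\le a_J$, and write $a=a_J$. Then
$$\frac1N\sum_i\min\big\{1,(i/(aN))^p\big\}f_i\le Qa^{-2\beta}\le a.\tag{13}$$
Let $t_0$ be the multiple of $m$ in $[J,J+m)$. By (12) and (13), for large $n$,
$$\min M\le M(h^{t_0,J})\le(1+p\Lambda^{m-1}+\ell)a+o(1)\le p^2a .$$
Now let $h=h^{t,j}$ satisfy $\Delta(h)\to0$. Since $V\le2M$, the index $j$ is bounded above, so (12) applies.

*The variance.* Suppose $j>J$, and compare $h$ with $h'=h^{\min(t,t_0),J}$. Either $h'=h^{t_0,J}$, or $t<J$ and $h'$ agrees with $h$ for $i\le aN$. In both cases (13) gives $\int(1-h')f\le\int(1-h)f+a$. But by (12),
$$C(h)-C(h')\ge\big((\ell-1)\Lambda-\ell\big)a-o(1)\ge2a.$$
Since $\Delta(h)\to0$, we conclude that eventually $j\le J$, and so $V(h)\le a$.

*The bias.* The coordinates $i\le a_jN$ contribute at most $p^{-2}M(h)\le a+o(1)$ to $\int(1-h)^2f$. Those with $i>aN$ contribute at most $a$, by (13).

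It remains to treat $a_jN<i\le aN$ when $j<J$. If $J-t\le T$, put $t'=t$. Otherwise let $t'$ be the multiple of $m$ in $[J-T,J-B]$. In both cases $h'=h^{t',J}$ is in the family, $t'\ge t$, and $p(a_{t'}-a_t)\le a$. Moreover $h_i'\ge h_i$ for $i\ge2$, while
$$(1-h'_1)f_1/N\le Q\,a_{J-T}^{-p}/N\to0.$$
So $M(h)\le M(h')+o(1)$ and (12) give
$$\frac{1-p^{-2}}N\sum_{a_jN<i\le aN}f_i\le C(h')-C(h)+o(1)\le(\ell+1)a+o(1).$$

Altogether $\limsup R(h)\le(2\ell+5)a\le(2\ell+5)\Lambda Q^{1/p}$. Lemma 1(ii) yields (11). □

The preceding lower bounds are informative for large $\beta$. The last theorem shows that some loss occurs at every smoothness.

**Theorem 3.** *For all $k\ge1$ and $\beta>1/2$, we have $\rho_k(\beta)>1$.*

*Proof.* Suppose that $\rho_k(\beta)=1$. For each $j$ choose a $k$-family and an integer $n_j$, increasing in $j$, such that the ratio in (2) is below $1+1/j$ for all $n\ge n_j$ and for the first $j$ terms $Q$ of an enumeration of the positive rationals. Use the $j$th family for $n_j\le n<n_{j+1}$. Since the maximal risk is monotone in $Q$, the resulting $k$-family has $e_\beta=1$. We work with this family.

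Let $f_t(x)=((t/x)^\beta-1)_+$, so that $\pi_t=f_t/(1+f_t)$. Direct calculation gives
$$P_\beta Q(f_t)^{1/p}=\int\pi_t,\qquad (1-h)^2f_t+h^2=\pi_t+(1+f_t)(h-\pi_t)^2.\tag{14}$$
For $0<\varepsilon<t$, let $\mathcal F(t,\varepsilon)$ consist of the profiles $f$ with $f=f_t$ on $(\varepsilon,\infty)$ and $Q(f)=Q(f_t)$. By (3) and (14), a witness for such a profile satisfies
$$\|h-\pi_t\|^2\le2\varepsilon+o(1),\tag{15}$$
where the norm is that of $L_2(0,\infty)$.

Consider the distance from $\pi_t$ to the $l$th chain of $\mathcal H_n$, truncated at one. These functions of $t$ are equicontinuous, so along a subsequence they converge to continuous functions $d_1,\dots,d_k$. The boundary of a closed set is nowhere dense. We can thus choose $t_0>0$ and an open interval $U\subset(t_0/2,2t_0)$ containing it, such that every $d_l$ that vanishes at $t_0$ vanishes on $U$.

Choose $\eta\in(0,1)$ below all the positive values $d_l(t_0)$. Take it also so small that $|\,\|\pi_u\|-\|\pi_{t_0}\|\,|\le\eta$ implies $u\in U$; note that $\|\pi_u\|=\sqrt u\,\|\pi_1\|$. By (15), we can fix $t<t'$ near $t_0$ and $\varepsilon<t_0/2$ so that all witnesses for profiles in $\mathcal F(t,\varepsilon)\cup\mathcal F(t',\varepsilon)$ satisfy $\limsup\|h-\pi_{t_0}\|<\eta$.

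We claim that a witness $h$ for $f\in\mathcal F(t,\varepsilon)$ converges to $\pi_t$. Every further subsequence has a subsequence along which $h$ stays in one chain, say the $l$th, and $\|h\|\to\|\pi_u\|$ for some $u\in U$. By the choice of $\eta$, $d_l=0$ on $U$. For $u_1<u<u_2$ in $U$, this chain therefore contains filters $g_1\to\pi_{u_1}$ and $g_2\to\pi_{u_2}$. Comparing norms shows that eventually $g_1\le h\le g_2$. Letting $u_1,u_2\to u$, we get $h\to\pi_u$, and hence
$$R(h)\to\int\big[(1-\pi_u)^2f+\pi_u^2\big].$$
On $(0,\varepsilon)$ we have $(1-\pi_u)^2=(x/u)^{2\beta}$, so $f$ can be replaced by $f_t$ in this integral. Now (3) and (14) force $u=t$, which proves the claim. The same argument applies to $t'$.

Let $h$ and $h'$ be witnesses for $f\in\mathcal F(t,\varepsilon)$ and $f'\in\mathcal F(t',\varepsilon)$. Add the inequality $M(h)\le M(h')+o(1)$ for $f$ to the inequality $M(h')\le M(h)+o(1)$ for $f'$. The costs cancel, and in the limit
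$$\int(\pi_{t'}-\pi_t)f'\ \ge\ \int(\pi_{t'}-\pi_t)f\ \ge\ (t^{-\beta}-t'^{-\beta})\int_0^\varepsilon x^\beta f .$$
Keep $f'$ fixed, and choose $f$ to vanish on $(\varepsilon',\varepsilon)$. The last integral is then at least $\varepsilon'^{-\beta}\int_0^\varepsilon x^{2\beta}f_t$. For small $\varepsilon'$ this is a contradiction. □

**Remark 2.** Neither this proof nor that of Lemma 1(i) uses the form of the cost. Theorem 3 therefore remains true if any nonrandom penalty is added to $Z$. In particular, it covers selection by the posterior mode under any hyperprior on $\mathcal H_n$.

## 4 Auxiliary results

We first control the effect of noise on the selection. The argument follows the theory of ordered smoothers of Kneip (1994) and Golubev (2010).

**Lemma 2.** *There is an absolute constant $K_0$ such that, for every $k$-family, $\theta\in\ell_2$ and $\varepsilon>0$, both*
$$\mathrm E_\theta\Delta(\hat h)\qquad\text{and}\qquad\big|n^{2\beta/p}\,\mathrm E_\theta\|\hat\theta-\theta\|^2-\mathrm E_\theta R(\hat h)\big|$$
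*are at most $\varepsilon\,\mathrm E_\theta R(\hat h)+K_0k/(\varepsilon N)$.*

*Proof.* Write $\mu=\sqrt n\,\theta$ and $w=1-h$. Up to a random term free of $h$,
$$Z(h)=NM(h)+\zeta(h),\qquad \zeta(h)=2\sum_iw_i\mu_i\xi_i-\sum_ih_i(\xi_i^2-1).$$
Comparing $\hat h$ with a minimizer of $M$ gives $N\,\mathrm E_\theta\Delta(\hat h)\le\mathrm E_\theta|\zeta(\hat h)|$. Also,
$$n\sum_i(h_iX_i-\theta_i)^2=NR(h)+\sum_ih_i^2(\xi_i^2-1)-2\sum_i(w_i-w_i^2)\mu_i\xi_i .$$
Absorb the signs of $\mu_i$ into $\xi_i$. The random sums then involve four coefficient sequences: $(h_i)$, $(h_i^2)$, $(w_i|\mu_i|)$ and $(w_i^2|\mu_i|)$. Each is monotone along every chain and has squared norm at most $NR(h)$. Apply Lemma 4, with $\varepsilon/5$, to each sequence on each chain. □

*Proof of Lemma 1.* We use Lemma 2 with $\varepsilon=N^{-1/2}$.

(i) The signals eventually lie in $\Theta_\beta(Q')$ for every $Q'>Q$. Hence $\mathrm E_\theta R(\hat h)\le AQ^{1/p}+o(1)$ and $\mathrm E_\theta\Delta(\hat h)=O(N^{-1/2})$. A minimizer of $R+N^{1/4}\Delta$ over $\mathcal H_n$ then satisfies (3).

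(ii) Take signals that maximize the normalized risk up to $o(1)$. Since $R\le2\min M+2\Delta$, Lemma 2 gives $\mathrm E_\theta R(\hat h)=O(1)$ and $\mathrm E_\theta\Delta(\hat h)=O(N^{-1/2})$. By assumption, the largest value of $R$ among filters with $\Delta\le N^{-1/4}$ is at most $K+o(1)$. The event $\Delta(\hat h)>N^{-1/4}$ has probability $O(N^{-1/4})$, so by the same bound on $R$ it contributes $o(1)$ to $\mathrm E_\theta R(\hat h)$. The second estimate of Lemma 2 finishes the proof. □

The next lemma bounds increments of the cost. Increments are needed because a family may have a very large cost common to all its members.

**Lemma 3.** *Let $g\le h$ be filters.*

*(i) For $0<\lambda<1$, we have $C(h)-C(g)\ge\int\psi(h\wedge\lambda)-V(g)/(1-\lambda)$.*

*(ii) If $p\ge6$, $V(g)\le a/16$ and $\int_0^a(1-h)\le ae^{-p}$, then $C(h)-C(g)\ge pa/4$.*

*Proof.* For (i), use $\psi(h)-\psi(g)\ge\psi(h\wedge\lambda)-\psi(g\wedge\lambda)$ and $\psi(t)\le t^2/(1-t)$.

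For (ii), Markov's inequality shows that $g\le1/2$ and $1-h\le4e^{-p}$ on a subset of $(0,a)$ of measure at least $a/2$. There $\psi(h)-\psi(g)\ge p-3\ge p/2$, and elsewhere the difference is nonnegative. □

## 5 Discussion: scope of the bounds

The loss is a price of adapting to the radius. If both $\beta$ and $Q$ are known, the single prior corresponding to Pinsker's filter attains (1). The lower bounds assert that each family loses at some radius, even if it was designed for the true $\beta$.

The constants in Theorem 1 are not optimized, so the comparison with Example 1 establishes an advantage for (4) only when $\beta$ is large. We have not determined whether $\rho_1(\beta)/\sqrt\beta$ converges. For $k\ge2$, Theorem 2 identifies the exponent but not the exact order, and its construction serves only to prove sharpness.

Our results do not cover priors that are not diagonal in the given basis, or hierarchical posterior means. Nor do they cover families in which the number of chains grows with $n$.

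## 6 Appendix

We use the following case of Theorem 10.2 in Billingsley (1999). Let $0=t_0\le\dots\le t_m$, and let the random variables $S_0=0,S_1,\dots,S_m$ satisfy $\mathrm E|S_j-S_i|^4\le(t_j-t_i)^2$ for all $i,j$. Then $\mathrm P(\max_j|S_j|\ge x)\le Kt_m^2x^{-4}$ for $x>0$, with an absolute constant $K$.

**Lemma 4.** *Let $\eta_i$ be independent, identically distributed and centred, with finite fourth moment. Let $\mathcal A\subset\ell_2$ be a finite, coordinatewise totally ordered set of nonnegative sequences. Then, for $\varepsilon>0$,*
$$\mathrm E\max_{a\in\mathcal A}\Big(\Big|\sum_ia_i\eta_i\Big|-\varepsilon\|a\|^2\Big)_+\le K_1/\varepsilon,$$
*where $K_1$ depends only on $\mathrm E\eta_1^4$.*

*Proof.* Adjoin zero to $\mathcal A$ and write $S(a)=\sum_ia_i\eta_i$. For $0\le a\le a'$ we have $\|a'-a\|^2\le\|a'\|^2-\|a\|^2$, and so
$$\mathrm E|S(a')-S(a)|^4\le3\,\mathrm E\eta_1^4\,\big(\|a'\|^2-\|a\|^2\big)^2.$$
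The quoted theorem gives $\mathrm P(\max_{\|a\|^2\le t}|S(a)|\ge x)\le K_2t^2x^{-4}$. Splitting dyadically according to $\|a\|^2$, we obtain
$$\mathrm P\Big(\max_a\big(|S(a)|-\varepsilon\|a\|^2\big)>x\Big)\le\sum_{j\ge0}\mathrm P\Big(\max_{\|a\|^2\le2^jx/\varepsilon}|S(a)|\ge2^{j-1}x\Big)\le\frac{K_3}{(\varepsilon x)^2}.$$
Integrating the minimum of this bound and one over $x>0$ proves the lemma. □

## References

[1] Belitser, E. and Enikeeva, F. (2005). Empirical Bayesian test of the smoothness. EURANDOM Report 2005-014. Journal version: *Math. Methods Statist.* **17** (2008) 1–18.

[2] Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

[3] Golubev, Yu. (2010). On universal oracle inequalities related to high-dimensional linear models. *Ann. Statist.* **38** 2751–2780.

[4] Knapik, B. T., Szabó, B. T., van der Vaart, A. W. and van Zanten, J. H. (2016). Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Related Fields* **164** 771–813.

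[5] Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

[6] Pinsker, M. S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

[7] Rousseau, J. and Szabó, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.* **45** 833–865.

[8] Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.* **7** 991–1018.

[9] Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* **43** 1391–1428.

[10] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[11] Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist.* **13** 1378–1402.
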